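# Device-Supported Social Services with Independent Valuations: How Far Is Hybrid Pricing from Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hybrid pricing, a provider sells a device both alone and bundled with a service that runs only on that device. The provider could also offer limited or randomized access. We determine, up to constant factors, how much it can lose by not doing so. We use the content sharing model of Wang, Duan and Zhang, with arbitrary independent valuations, risk-neutral users and the provider's preferred equilibrium. Suppose that at least a fraction $\rho$ of the users value the bundle at its cost or more, before any network benefit is counted. Without network externality, the worst-case ratio of optimal to hybrid profit is $\Theta(\sqrt{\log(2/\rho)})$. With an externality of unrestricted degree and a fixed concave, strictly increasing service quality function $Q$, it is $\Theta(1/(\rho Q(\rho)))$. This is $\Theta(\rho^{-2})$ for linear quality, and a menu of two plans attains this order. The square-root law is specific to one service: with two services and no externality, deterministic menus can lose a factor $\Omega(\log^{2/3}(2/\rho))$.

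## 1 Introduction

A fitness application on a smart watch differs from an ordinary second product in two ways. It is useless without a device that is costly to make, and it becomes more valuable as more people share content on it. Wang, Duan and Zhang [1] model both features. Since the service cannot be sold alone, they compare bundled pricing with hybrid pricing, which adds a device-only option.

Hybrid pricing covers every deterministic menu in their content sharing model. A provider can, however, also sell the device with part of the service, such as access for part of the time. For independent goods that can be consumed separately, such refinements gain at most a constant factor over simple prices, whatever the production costs [2]. The schemes behind that guarantee would let a user keep the service without the device, so they are unavailable here. Our first question is therefore: *how much profit can hybrid pricing lose when the service needs a costly device?*

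One finding of [1] is that a strong externality makes the device-only option redundant. This suggests that the externality favors short menus, and it raises a second question: *does network externality improve or worsen the guarantee of hybrid pricing?*

We answer both questions for independent valuations and the provider's preferred equilibrium. The answers depend on one parameter $\rho$, a lower bound on the demand for the bundle when it is sold at cost and carries no network benefit.

- *A square-root-logarithmic law without externality.* In Section 3 we prove that the better of a bundle price and a device-only price is within a factor $O(\sqrt{\log(2/\rho)})$ of every menu. No regularity or boundedness of valuations is needed. A matching example shows that hybrid pricing has no better guarantee. The upper bound is our main technical result.
- *A polynomial law with externality.* In Section 4 we allow any externality degree and show that the worst-case ratio becomes $\Theta(1/(\rho Q(\rho)))$. The order is attained by a full plan together with one limited plan sold below cost.
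- *Dependence on the number of services.* In Section 5 we show that the square-root law fails for two services, where deterministic menus can lose a factor $\Omega(\log^{2/3}(2/\rho))$ without externality.

We briefly discuss related work. Hart and Nisan [3] proved a constant guarantee for two independent goods, and Babaioff et al. [4] proved one for any number. Huang [5] recently reduced the factor to $1+\pi^2/6$. The closest result to ours is the factor $5.2$ of Ma and Simchi-Levi [2], which allows production costs. We use their passage to values net of cost. Eden et al. [6] give guarantees for complementary goods, and Zhong [7] gives conditions under which a core with add-ons is optimal. Both study revenue without production costs.

For correlated goods the gap is unbounded [8], [9]. Our examples in Sections 3 and 5 borrow the geometrically growing prices of those constructions. Our upper bound starts by selecting representative users, as Psomas, Schvartzman and Weinberg [10] do. The parameter $\rho$, and a split at a $\rho/2$-quantile, come from work on gains from trade [11], [12], where fixed prices lose a factor of order $\log(1/\rho)$. Screening by a damaged product goes back to Deneckere and McAfee [13], and Jing [14] studies a low-end version used to build a network. To our knowledge, neither of our two rates has appeared before.

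## 2 System Model

A monopoly provider faces a unit mass of users. A user has device value $R_1\ge0$ and intrinsic service value $R_2\ge0$. These are independent and otherwise arbitrary. The unit costs are $c_1,c_2\ge0$. When service demand is $D$, the service is worth $R_2+\lambda Q(D)$, where $\lambda\ge0$ is the externality degree. Throughout, $Q:[0,1]\to[0,1]$ is continuous, concave and strictly increasing, with $Q(0)=0$ and $Q(1)=1$. This includes the functions $D^\gamma$, $0<\gamma\le1$, of [1].

A *plan* $(x,y,p)$ provides the device with probability $x$ and the service with probability $y$, at price $p\ge0$. The service needs the device, so $0\le y\le x\le1$. When $x=1$, one may also read $y$ as a share of access time. A *menu* is a closed set of plans that contains $(0,0,0)$. Define the net values and the *margin* of a plan by

$$A=R_1-c_1,\qquad B=R_2-c_2,\qquad S=A+B,\qquad m=p-c_1x-c_2y .$$

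A user's utility is

$$xA+y\,(B+\lambda Q(D))-m .$$

In Stage I the provider posts a menu. In Stage II each user takes a best plan given $D$, and equilibrium requires $D=\mathbb E[y]$. As in [1], the provider's preferred equilibrium is played, which includes the breaking of ties. Let $\Pi^*$ be the supremum of expected margin over all menus. Let $\Pi_h$ be the supremum over hybrid menus, whose nonzero plans are among $(1,0,p_1)$ and $(1,1,p_{12})$.

For $0<\rho\le1$, call a market *$\rho$-viable* if $\Pr(S\ge0)\ge\rho$. Let $\Gamma_0(\rho)$ be the least constant such that $\Pi^*\le\Gamma_0(\rho)\Pi_h$ in every $\rho$-viable market with $\lambda=0$. Define $\Gamma(\rho)$ in the same way, with $Q$ fixed and every $\lambda\ge0$ allowed. We write

$$\Lambda=\log_2(2/\rho),\qquad \mathrm{Rev}(Z)=\sup_{t>0}t\Pr(Z\ge t),\qquad H=\max\{\mathrm{Rev}(A),\mathrm{Rev}(S)\}.$$

The symbol $\lesssim$ hides an absolute constant, and $\mathbb E[Z;T]$ means $\mathbb E[Z\mathbf 1_T]$.

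**Lemma 2.1.** In a $\rho$-viable market, $\Pi_h\ge\max\{H,\ \lambda\rho Q(\rho)\}$.

**Proof:** Selling only the device gives $\Pi_h\ge\mathrm{Rev}(A)$. Now sell only the bundle, at margin $t$. The map $\phi(D)=\Pr(S+\lambda Q(D)\ge t)$ is nondecreasing on $[0,1]$. By Tarski's theorem, it has a fixed point $D\ge D_0$ whenever $\phi(D_0)\ge D_0$. Taking $D_0=\Pr(S\ge t)$ gives $\Pi_h\ge\mathrm{Rev}(S)$. Taking $t=\lambda Q(\rho)$ and $D_0=\rho$ gives the last bound. ∎

To bound the profit of a menu, write its plans as triples $(x,y,m)$ and delete those with $m<0$. For $v\in\mathbb R^2$, choose among the remaining plans that maximize $(x,y)\cdot v-m$ one with the largest margin, and call it $(x(v),y(v),m(v))$. Such a plan exists because only margins up to $\|v\|_1$ matter. The *margin function* $m(\cdot)$ is upper semicontinuous, hence measurable. In any equilibrium of the original menu,

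$$\text{profit}\le\mathbb E\,m(A,B+\lambda Q(D)). \tag{1}$$

**Lemma 2.2.** Every margin function has the following properties.

(a) $m(v)\le m(2v')+2\|v-v'\|_1$ for all $v,v'\in\mathbb R^2$.

(b) The functions $m(t,0)$ and $m(0,t)$ are nondecreasing. For every real random variable $Z$ and constant $b\le0$, both $\mathbb E\,m(Z,b)$ and $\mathbb E\,m(0,Z)$ are at most $\mathrm{Rev}(Z)$.

**Proof:** (a) Let $d$ be the allocation at $v$ minus the allocation at $2v'$, and let $\delta=m(v)-m(2v')$. Optimality of the two choices gives $d\cdot v\ge\delta\ge2d\cdot v'$. Hence $\delta/2\le d\cdot(v-v')\le\|v-v'\|_1$.

(b) For $t\le0$ we have $m(t,b)=0$. For $t\ge0$, the allocation $x(t,b)$ and payment $m(t,b)-b\,y(t,b)\ge m(t,b)$ form an incentive compatible, individually rational mechanism for one good. Every such mechanism has nondecreasing payments and earns at most $\mathrm{Rev}(Z)$ from a buyer with value $Z^+$ ([15]; see [9, Eq. (4)]). The argument for $m(0,t)$ is the same. ∎

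Part (a) is a form of the price-discount argument attributed to Nisan in [16]. Part (b) is the marginal mechanism argument of [3].

## 3 Hybrid versus Optimal Pricing without Network Externality

In this section $\lambda=0$. Write $U=-A$ for the amount by which the device's cost exceeds its value. The difficult users are those in

$$\Omega=\{0<U<B\},$$

for whom only the service makes the device worth producing. With $z=x-y$ denoting the withheld service, their utility is

$$xS-zB-m. \tag{2}$$

If $B/S$ is large, withholding a little service removes all of the surplus. The provider can therefore screen users by the ratio $B/S$.

### 3.1 The Gain from Limited Plans

**Proposition 3.1.** For every integer $n\ge1$ there is a $2^{-n(n+4)}$-viable market with $\lambda=c_2=0$ and $\Pi^*\ge(n/6)\,\Pi_h>0$.

**Proof:** Let $M=2^{n+4}$, $c_1=4^n$ and $c_2=0$. For $k,l\in\{1,\dots,n\}$, set

$$\Pr(U=4^k-2^k)=\alpha(M/2)^k,\qquad \Pr(B=4^l)=\beta M^{-l},$$

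where $\alpha\ge M^{-n}$ and $\beta\ge2$ are normalizing constants. Type $(k,l)$ has $S<0$ if $l<k$. Type $(k,k)$ has $S=2^k$ and mass $\alpha\beta2^{-k}$. In particular, $\Pr(S\ge0)\ge\alpha\beta/2\ge M^{-n}$. The total surplus of the types with $l>k$ is at most

$$\alpha\beta\sum_{k=1}^n2^k\sum_{d\ge1}(4/M)^d\le\alpha\beta .$$

A bundle price earns at most $2\alpha\beta$ from the types $(k,k)$, and every device-only sale loses money. Thus $0<\Pi_h\le3\alpha\beta$.

Now offer $n$ plans, where plan $l$ has $x=1$, $z=2^{-l-1}$ and margin $2^{l-1}$. By (2), type $(k,k)$ gets utility $-(2^k-2^l)^2/2^{l+1}$ from plan $l$, so he takes plan $k$. All margins are positive, so the profit is at least $n\alpha\beta/2$. ∎

In this example, each of the $n$ profitable types uses a probability ratio of about $2^n$. This is why $\log(1/\rho)$ is of order $n^2$. We next show that no construction is more economical.

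### 3.2 The Limits of Screening

Call the set $\{2^j\le B<2^{j+1}\}$ *row* $j$, for $j\in\mathbb Z$. The first lemma bounds what a menu can extract from a few rows. It does not use independence.

**Lemma 3.1.** Suppose $\mathrm{Rev}(S)\le1$. Let $T\subseteq\Omega$ be a Borel set of types that meets $N\le\infty$ rows, and let $W=\mathbb E[S;T]$. Every margin function satisfies the following.

(a) $\mathbb E[m;T]\lesssim N$.

(b) If $B/S\le2^L$ on $T$, where $L\ge1$, then $\mathbb E[m;T]\lesssim L^{2/3}\min\{N,W\}^{1/3}$.

The proof is in Appendix A. The second lemma uses independence to show that only a few rows matter. Divide $\Omega$ into the slices

$$\Omega_i=\Omega\cap\{2^{-i-1}<U/B\le2^{-i}\},\qquad i=0,1,2,\dots$$

Then $B/S>2$ on $\Omega_0$, and $B/S\le2$ on every other slice.

**Lemma 3.2.** Let $A,B$ be independent, with $\mathrm{Rev}(S)\le1$ and $\Pr(S\ge0)\ge\rho$.

(a) $\mathbb E[B;\Omega_i]\lesssim\Lambda+i$ for every $i\ge1$.

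(b) For every $L\ge1$ there is a set of at most $3+12\Lambda/L$ rows, called *$L$-heavy*, such that

$$\mathbb E\big[S;\ \Omega_0,\ B/S\ge2^L,\ \text{row not $L$-heavy}\big]\le12\Lambda\,2^{-L/2}.$$

The proof is in Appendix B. The two lemmas explain the square root. Users with $\log_2(B/S)$ of order $L$ essentially occupy $O(\Lambda/L)$ rows. They therefore yield at most a constant times $\min\{\Lambda/L,(\Lambda L)^{1/3}\}$, and this quantity peaks at $L=\sqrt\Lambda$.

### 3.3 Pricing Comparison

**Proposition 3.2.** Let $A,B$ be independent real random variables with $\Pr(S\ge0)\ge\rho$. Every margin function satisfies $\mathbb E\,m(A,B)\lesssim\sqrt\Lambda\,H$.

The proof is in Appendix C. We can now answer the first question.

**Theorem 3.1.** For independent valuations and no network externality,

$$\Gamma_0(\rho)=\Theta\big(\sqrt{\log(2/\rho)}\big),\qquad 0<\rho\le1,$$

with absolute constants.

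**Proof:** The upper bound follows from (1), Proposition 3.2 and Lemma 2.1. For the lower bound, apply Proposition 3.1 with the largest $n\ge1$ such that $n(n+4)\le\log_2(1/\rho)$. If there is no such $n$, use $\Gamma_0\ge1$. ∎

Since the upper bound is in terms of $H$, the provider obtains it by selling only the bundle or only the device.

## 4 Hybrid versus Optimal Pricing with Network Externality

With $\lambda>0$, a limited plan has a second use. Its buyers add content, which raises the price that can be charged for the full service.

### 4.1 A Guarantee for Hybrid Pricing

**Proposition 4.1.** There is an absolute constant $C$ such that every $\rho$-viable market satisfies

$$\Pi^*\le C\sqrt\Lambda\,H+2\lambda\le\Big(C\sqrt\Lambda+\frac{2}{\rho Q(\rho)}\Big)\Pi_h .$$

**Proof:** Lemma 2.2(a) gives $m(A,B+\lambda Q(D))\le m(2A,2B)+2\lambda$. Insert this in (1) and apply Proposition 3.2 to $(2A,2B)$. The second inequality is Lemma 2.1. ∎

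### 4.2 A Subsidized Limited Plan and Pricing Comparison

The second term in Proposition 4.1 has the right order. Let $\Delta=Q(3/4)-Q(1/2)>0$.

**Proposition 4.2.** Suppose $0\le\rho\le1/4$ and $Q(2\rho)\le\Delta/16$. There is a market with $\lambda=1$ and $\Pr(S\ge0)=\rho$ in which $\Pi_h\le\rho Q(\rho)$, while a menu with two nonzero plans earns at least $\Delta/16$.

The proof is in Appendix D. In this market, any bundle price low enough to attract a large network is unprofitable. A limited plan, sold below cost, brings in users who like the device but care little for the service, while the other subscribers keep the full plan. At $\rho=0$, the two-plan menu is profitable although no hybrid menu is.

**Theorem 4.1.** For independent valuations and unrestricted $\lambda\ge0$,

$$\Gamma(\rho)=\Theta\Big(\frac1{\rho Q(\rho)}\Big),\qquad0<\rho\le1.$$

The upper constant is absolute, and the lower constant depends only on $Q$. In particular, $Q(D)=D^\gamma$ gives $\Gamma(\rho)=\Theta(\rho^{-1-\gamma})$.

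**Proof:** Since $\sqrt\Lambda\le1/\rho\le1/(\rho Q(\rho))$, Proposition 4.1 gives the upper bound. Proposition 4.2 gives the lower bound for all $\rho$ below a threshold that depends on $Q$. Above that threshold, use $\Gamma\ge1$. ∎

This answers the second question. With linear quality, the externality raises the worst-case loss from order $\sqrt{\log(2/\rho)}$ to order $\rho^{-2}$.

## 5 Other Distributions and More Services

### 5.1 Uniform and Normal Valuations

The markets in our lower bounds are discrete. For the uniform and truncated normal valuations of [1] and $\lambda=0$, a standard argument gives a constant ratio. Indeed, $A$ and $S$ then have log-concave densities. A nonnegative variable with monotone hazard rate has mean at most $e$ times its monopoly revenue [17]. Apply this to $A$ and $S$, each conditioned on being nonnegative. Since $m(A,B)\le A^++S^+$, we get $\Pi^*\le2e\,\Pi_h$.

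### 5.2 Two Services on One Device

Now let two services, with net values $B$ and $B'$, run on the same device. A plan allocates $(x,y,y')$ with $y,y'\le x$. Utility is additive, all three valuations are independent, and $\lambda=0$. Viability refers to $S=A+B+B'$.

**Proposition 5.1.** For every $\rho\in(0,1]$, some $\rho$-viable market with two services has optimal profit $\Omega(\Lambda^{2/3})$ times that of the best deterministic menu.

The proof is in Appendix E. Hence the exponent $1/2$ of Theorem 3.1 does not follow from independence and viability alone. We do not have a matching upper bound for two services.

## 6 Conclusions

We have determined the worst-case loss of hybrid pricing, up to constants, for one device and one service with independent valuations and the provider's preferred equilibrium. The loss is of order $\sqrt{\log(2/\rho)}$ without network externality and of order $1/(\rho Q(\rho))$ with it. Limited plans can therefore matter far more when a product needs its network to cover its cost. The sharp constants, and the exponent for two or more services, remain open.

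## Appendix A: Proof of Lemma 3.1

**Representative users.** Discard the types with $m=0$. By monotone convergence, we may assume that $S$ is bounded away from $0$ and $\infty$ on $T$. By (2), $m\le S$ on $\Omega$.

From each nonempty set $T\cap\{2^n\le S<2^{n+1}\}$, choose a type whose margin is at least half the supremum on that set. Scan these types in increasing order of $n$. Keep the first, and keep a later one only if its margin is at least twice that of the last type kept. Number the kept types $k=1,\dots,K$, with data $n_k,S_k,B_k,x_k,z_k,m_k$. Put $n_{K+1}=\infty$ and

$$T_k=T\cap\{2^{n_k}\le S<2^{n_{k+1}}\},\qquad \pi_k=2^{n_k}\Pr(T_k),\qquad g_k=m_k/S_k .$$

We have $\pi_k\le\mathrm{Rev}(S)\le1$ and $\sum_k\pi_k\le W$. Since $m\le4m_k$ on $T_k$,

$$\mathbb E[m;T]\le8\sum_k\pi_kg_k. \tag{3}$$

**A bound within each row.** Let $\kappa_k=(m_k+z_kB_k)/S_k$. Utilities are nonnegative, so $g_k\le\kappa_k\le x_k\le1$. Group the kept types by their row and by $n_k\bmod3$. There are at most $3N$ groups.

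Let $l<k$ be consecutive members of a group. Then $S_k\ge4S_l$ and $B_k\le2B_l$. Type $k$ weakly prefers his plan to that of type $l$, so

$$x_kS_k-\kappa_kS_k\ \ge\ x_lS_k-z_lB_k-m_l\ \ge\ x_lS_k-2\kappa_lS_l .$$

Hence $\kappa_k\le x_k-x_l+\kappa_l/2$. Sum over the group, using $\kappa\le x$ for its first member. This gives $\sum\kappa\le1+\frac12\sum\kappa$, so each group has $\sum\kappa\le2$. Thus $\sum_k\kappa_k\le6N$, and (3) proves (a).

For (b), put

$$\eta=2^{-L},\qquad s_k=B_k/S_k\in[1,2^L],\qquad \zeta_k=z_k+\eta,\qquad h_k=g_k+\zeta_ks_k=\kappa_k+\eta s_k\le2 .$$

Within a group, $s_k$ at least halves at each step, so the group has $\sum\eta s_k\le2$. Therefore $\sum_kh_k\le12N$, and

$$\sum_k\pi_kh_k\le12\min\{N,W\}. \tag{4}$$

**A bound across rows.** We claim that

$$\sum_k g_k^{3/2}h_k^{-1/2}\le48L. \tag{5}$$

The exponent $3/2$ is familiar from potential arguments for caps of nested planar convex sets. We need a scale-invariant version that retains the weights $h_k$.

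Let index $0$ denote the null plan, with $x_0=z_0=m_0=0$ and $\zeta_0=\eta$. For $t>0$ define

$$\Phi_k(t)=\max_{0\le l\le k}\big(x_l-t\zeta_l^2/2\big).$$

These functions are nondecreasing in $k$, and $\Phi_K-\Phi_0\le1$ because $\zeta_l\ge\eta$. For $0\le l<k$ we have $m_l\le m_k/2$, so the choice of type $k$ gives

$$x_l-\zeta_ls_k\le x_k-\zeta_ks_k-g_k/2 .$$

Add the inequality $\zeta_ls_k-t\zeta_l^2/2\le s_k^2/(2t)$ and maximize over $l<k$. The result is

$$\Phi_{k-1}(t)\le\Big(x_k-\frac{t\zeta_k^2}2\Big)-\frac{g_k}2+\frac{(s_k-t\zeta_k)^2}{2t}. \tag{6}$$

Let $t_k=s_k/\zeta_k\in[1/2,4^L]$ and $\tau_k=\frac12\sqrt{g_k/h_k}\le\frac12$. For $t\in[t_k,(1+\tau_k)t_k]$, the last term of (6) is at most $s_k\zeta_k\tau_k^2/2\le g_k/8$. On this interval, therefore, $\Phi_k-\Phi_{k-1}\ge g_k/4$. Since $\ln(1+\tau_k)\ge\tau_k/2$,

$$\int_{1/2}^{2\cdot4^L}\big(\Phi_k(t)-\Phi_{k-1}(t)\big)\frac{dt}t\ \ge\ \frac1{16}\,g_k^{3/2}h_k^{-1/2}.$$

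The left sides sum to at most $(L+1)\ln4\le3L$, which proves (5).

Finally, Hölder's inequality and $\pi_k^3\le\pi_k$ give

$$\sum_k\pi_kg_k\le\Big(\sum_kg_k^{3/2}h_k^{-1/2}\Big)^{2/3}\Big(\sum_k\pi_kh_k\Big)^{1/3}.$$

Together with (3), (4) and (5), this proves (b). ∎

## Appendix B: Proof of Lemma 3.2

Let $F(u)=\Pr(U\le u)$ and $G(b)=\Pr(B\ge b)$. Independence and $\mathrm{Rev}(S)\le1$ give

$$F(u)G(b)\le\frac1{b-u}\qquad(b>u). \tag{7}$$

Let $w=\inf\{u:F(u)\ge\rho/2\}$. Then $F(w)\ge\rho/2$ and $\Pr(U<w)\le\rho/2$. Since $\Pr(U\le B)\ge\rho$, we also have $G(w)\ge\rho/2$. Thus $F(w),G(w)\ge2^{-\Lambda}$.

Fix $i\ge0$, and put $a_j=2^j\Pr(\Omega_i\cap\text{row }j)$ and $\delta_j=\log_2(1+a_j)$. We distinguish three kinds of row.

*Rows with $2^{j+2}\le w$.* A type in $\Omega_i$ and row $j$ has $U\le2^{j+1}$. By independence and (7),

$$a_j\le2^j\big(G(2^j)-G(2^{j+2})\big)F(2^{j+1})\le\frac{G(2^j)}{G(2^{j+2})}-1 .$$

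Telescoping separately over even and odd $j$ shows that these rows have $\sum\delta_j\le2\Lambda$.

*Rows with $2^{j-i-1}\ge w$.* A type in $\Omega_i$ and row $j$ has $2^{j-i-1}<U\le2^{j-i+1}$. Let $f_j=F(2^{j-i+1})/F(2^{j-i-1})$. By (7), $G(2^j)F(2^{j-i-1})\le2^{1-j}$. Hence

$$a_j\le2^jG(2^j)\big(F(2^{j-i+1})-F(2^{j-i-1})\big)\le2(f_j-1)\le f_j^2-1 .$$

Telescoping again shows that these rows have $\sum\delta_j\le4\Lambda$.

*Exceptional rows.* The remaining rows satisfy $w/4<2^j<2^{i+1}w$, so there are at most $i+3$ of them.

We have shown that

$$\sum_{j\text{ not exceptional}}\delta_j\le6\Lambda. \tag{8}$$

For (a), let $i\ge1$. A type in $\Omega_i$ and row $j$ has $S\ge B/2\ge2^{j-1}$. So $a_j\le2$, which implies $a_j\le2\delta_j$. Therefore

$$\mathbb E[B;\Omega_i]\le2\sum_ja_j\le24\Lambda+4(i+3).$$

For (b), let $i=0$. Call a row $L$-heavy if it is exceptional or has $\delta_j>L/2$. By (8), there are at most $3+12\Lambda/L$ such rows. Every other row has $a_j=2^{\delta_j}-1\le\delta_j2^{L/2}$. In row $j$, the condition $B/S\ge2^L$ implies $S\le2^{j+1-L}$. The expectation in (b) is thus at most

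$$2^{1-L}\sum_{j\text{ not $L$-heavy}}a_j\le12\Lambda\,2^{-L/2}.\qquad∎$$

## Appendix C: Proof of Proposition 3.2

The case $H=\infty$ is trivial. If $H=0$, then $m\le\max\{0,A,S\}=0$ almost surely. Otherwise, rescale values and margins so that $H=1$. We partition the types.

**Types outside $\Omega$.** Conditioning on $B$ and using Lemma 2.2(b) gives $\mathbb E[m;B\le0]\le\mathrm{Rev}(A)\le1$. Types with $B>0$ and $S\le0$ have $m=0$, by (2). For $A\ge0$ and $B>0$, apply Lemma 2.2 with $v'=(A,0)$ or $v'=(0,B)$ to get

$$m(A,B)\le m(2S,0)+m(0,2S)+2\min\{A,B\}.$$

Each of the first two terms has expectation at most $\mathrm{Rev}(2S)\le2$. By independence, $t\Pr(A\ge t)\Pr(B\ge0)\le1$ for all $t>0$. Conditioning on $B$ then gives $\mathbb E[B;\,0<B\le A]\le1$. Symmetrically, $\mathbb E[A;\,0\le A<B]\le1$. The types outside $\Omega$ thus contribute at most $9$.

**Slices with $i>I$, where $I=\lceil\log_2(2\Lambda)\rceil$.** Here $B\le2S$, so Lemma 2.2 gives

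$$m(A,B)\le m(0,2B)+2U\le m(0,4S)+2^{1-i}B\qquad\text{on }\Omega_i .$$

By Lemmas 2.2(b) and 3.2(a), these slices together contribute $\lesssim1+\sum_{i>I}2^{-i}(\Lambda+i)\lesssim1$.

**Slices with $1\le i\le I$.** On their union $B/S\le2$. By Lemma 3.2(a), their total surplus is $\lesssim\Lambda\log(2\Lambda)$. Lemma 3.1(b) with $L=1$ shows that they contribute $\lesssim(\Lambda\log(2\Lambda))^{1/3}\lesssim\sqrt\Lambda$.

**The slice $\Omega_0$.** Let $L^*$ be the least power of two with $L^*\ge\sqrt\Lambda$. Since $B/S>2$ on $\Omega_0$, this slice splits into the bands

$$2^L<B/S\le2^{2L},\qquad L=1,2,4,\dots,\ L<L^*,$$

and the remainder $B/S>2^{L^*}$. For each $L\le L^*$, the number of $L$-heavy rows is $\lesssim\Lambda/L$.

In band $L$, apply Lemma 3.1(b) twice. On the $L$-heavy rows use the number of rows, and on the other rows use the surplus bound of Lemma 3.2(b). The band contributes

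$$\lesssim(\Lambda L)^{1/3}+\Lambda^{1/3}L^{2/3}2^{-L/6}.$$

The sum over all bands is $\lesssim(\Lambda L^*)^{1/3}+\Lambda^{1/3}\lesssim\sqrt\Lambda$.

In the remainder, Lemma 3.1(a) shows that the $L^*$-heavy rows contribute $\lesssim\Lambda/L^*\le\sqrt\Lambda$. Since $m\le S$, Lemma 3.2(b) shows that the other rows contribute at most $12\Lambda\,2^{-\sqrt\Lambda/2}\lesssim1$.

Adding all contributions completes the proof. ∎

## Appendix D: Proof of Proposition 4.2

Put

$$q_i=Q(i/4),\qquad u=q_2-q_1,\qquad \varepsilon=\Delta/16,\qquad y_0=\frac u{u+\Delta}.$$

Concavity gives $q_1\ge u\ge\Delta\ge1-q_3$, so $1/2\le y_0<1$. Let $A$ equal $0$ or $-u$ with equal probability. Independently, let $B$ equal $0$, $-q_1-\varepsilon$ or $-q_3-\varepsilon$, with probabilities $2\rho$, $\frac12-2\rho$ and $\frac12$. The costs $c_1=u$ and $c_2=q_3+\varepsilon$ make both valuations nonnegative. The distribution of $S$ is as follows.

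| $s$ | $0$ | $-u$ | $-q_1-\varepsilon$ | $-q_2-\varepsilon$ | $-q_3-\varepsilon$ | $-q_3-u-\varepsilon$ |
|---|---|---|---|---|---|---|
| $\Pr(S\ge s)$ | $\rho$ | $2\rho$ | $\frac14+\rho$ | $\frac12$ | $\frac34$ | $1$ |

**Hybrid pricing.** A device-only sale has margin at most $A\le0$. Suppose the bundle has demand $D>0$, and let $s$ be the lowest value of $S$ among its buyers. Then $D\le\Pr(S\ge s)$, and the bundle's margin is at most $s+Q(\Pr(S\ge s))$.

This bound is nonpositive in every column but the first. For the second column, $Q(2\rho)\le\varepsilon\le u$. For the third, concavity gives $Q(\frac14+\rho)\le q_1+Q(\rho)\le q_1+\varepsilon$. The fourth and fifth are immediate, and the sixth follows from $1\le q_3+u$. Hence $\Pi_h\le\rho Q(\rho)$.

**Two plans.** Let $D=\frac12+\frac{y_0}4$ and $q=Q(D)$. Concavity gives $q\ge q_2+y_0\Delta$. Offer the full plan $(x,y)=(1,1)$ at margin $q-q_2-\varepsilon$, and the limited plan $(1,y_0)$ at margin $y_0(q-q_3-\varepsilon)$. Both prices are positive. At demand $D$, their utilities are respectively

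$$A+B+q_2+\varepsilon\qquad\text{and}\qquad A+y_0(B+q_3+\varepsilon).$$

At $B=-q_1-\varepsilon$ both equal $A+u\ge0$, so the full plan is a best choice. It remains so at $B=0$. At $B=-q_3-\varepsilon$ the utilities are $A-\Delta$ and $A$. These users take the limited plan if $A=0$, and nothing otherwise.

Service demand is therefore $\frac12+\frac{y_0}4=D$, so these choices form an equilibrium. Its profit is

$$\frac{q-q_2-\varepsilon}2+\frac{y_0(q-q_3-\varepsilon)}4\ \ge\ \frac{y_0\Delta}2-\frac{y_0\Delta}4-\varepsilon\ \ge\ \frac\Delta{16}.\qquad∎$$

## Appendix E: Proof of Proposition 5.1

Let $n\ge2$ and $M=4^{8n}$. For $i,j\in\{1,\dots,n\}$, define

$$\sigma_{ij}=4^{i+nj},\qquad b_i=4^{(n+2)i+2n^2},\qquad b'_j=4^{(n+1)j+n},\qquad u_{ij}=b_i+b'_j-\sigma_{ij}.$$

The $\sigma_{ij}$ are distinct powers of four. We also have $4\le b'_j/\sigma_{ij}\le4^{2n}$, $b'_n\le4^{2n^2}$ and $b_n\le4^{4n^2}$. Let the services be costless and let the device cost $\max u_{ij}$. Choose $U=-A$, $B$ and $B'$ independently, with

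$$\Pr(U=u_{ij})\propto M^{2ni+j}/\sigma_{ij},\qquad\Pr(B=b_k)\propto M^{-2nk},\qquad\Pr(B'=b'_l)\propto M^{-l}.$$

Type $(u_{ij},b_k,b'_l)$ has mass $\nu\,\sigma_{ij}^{-1}M^{-2n(k-i)-(l-j)}$ for a constant $\nu>0$. Call it *matched* if $(k,l)=(i,j)$, in which case $S=\sigma_{ij}$. The matched type $(1,1)$ has mass at least $M^{-2n^2-n}/(4n^2)$. So the market is $2^{-O(n^3)}$-viable.

**Deterministic menus.** The unmatched types fall into three cases.

- If $k<i$, or if $k=i$ and $l<j$, then $S<0$.
- If $k=i$ and $d=l-j\ge1$, then $S\le b'_l\le\sigma_{ij}4^{2n+(n+1)d}$, and the mass is $\nu\sigma_{ij}^{-1}M^{-d}$.
- If $k>i$, then $S\le2\cdot4^{4n^2}$, and the mass is at most $\nu\sigma_{ij}^{-1}M^{-n}$.

In the last two cases, surplus times mass is at most $\nu4^{-4n}$. There are at most $n^4\le4^{4n}$ types, so the unmatched types contribute at most $\nu$ to $\mathbb E[S^+]$. A bundle price earns at most $4\nu/3$ from the matched types. Hence $\mathrm{Rev}(S)\le7\nu/3$.

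A plan with margin $t>0$ is bought only by types with $S\ge t$, so it earns at most $\mathrm{Rev}(S)$. Device-only sales lose money, and there are three other nonzero deterministic allocations, each sold at a single price. Every deterministic menu therefore earns at most $7\nu$.

**Limited plans.** Plan $(i,j)$ provides the device and has margin $\sigma_{ij}/2$. It withholds the fractions $\sigma_{ij}/(4b_i)$ and $\sigma_{ij}/(4b'_j)$ of the two services. With $a=k-i$ and $d=l-j$, the matched type $(k,l)$ gets from this plan the utility

$$\sigma_{kl}\Big(1-4^{(n+1)a-nd-1}-4^{d-a-1}-\tfrac12\,4^{-a-nd}\Big).$$

This is zero when $a=d=0$. Otherwise one of the three subtracted terms is at least $1$: the second if $d>a$, the first if $d\le a$ and $a\ge1$, and the third if $d\le a\le0$. So every matched type takes his own plan. All margins are positive, so the profit is at least $n^2\nu/2$.

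The ratio is thus at least $n^2/14$. For large $\Lambda$, take $n$ to be a sufficiently small constant multiple of $\Lambda^{1/3}$, rounded down. For bounded $\Lambda$, the claim is trivial. ∎

## References

[1] X. Wang, L. Duan and J. Zhang, "Mobile social services with network externality: From separate pricing to bundled pricing," arXiv:1803.07496, 2018.

[2] W. Ma and D. Simchi-Levi, "Reaping the benefits of bundling under high production costs," AISTATS, 2021; arXiv:1512.02300.

[3] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *Journal of Economic Theory*, 2017; arXiv:1204.1846.

[4] M. Babaioff, N. Immorlica, B. Lucier and S. M. Weinberg, "A simple and approximately optimal mechanism for an additive buyer," *Journal of the ACM*, 2020; arXiv:1405.6146.

[5] Y. Huang, "A Bulow–Klemperer theorem for bundling and improved approximation bounds for simple auctions," arXiv:2610.24973, 2026.

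[6] A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen and S. M. Weinberg, "A simple and approximately optimal mechanism for a buyer with complements," arXiv:1612.04746, 2016.

[7] W. Zhong, "Bundling complements," arXiv:2607.07982, 2026.

[8] P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg, "Pricing lotteries," *Journal of Economic Theory*, 2015.

[9] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *Journal of Economic Theory*, 2019; arXiv:1304.6116.

[10] A. Psomas, A. Schvartzman and S. M. Weinberg, "On infinite separations between simple and optimal mechanisms," arXiv:2205.13039, 2022.

[11] R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi and S. Turchetta, "Fixed price approximability of the optimal gain from trade," WINE, 2017.

[12] Y. Cai, K. Goldner, S. Ma and M. Zhao, "On multi-dimensional gains from trade maximization," SODA, 2021; arXiv:2007.13934.

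[13] R. Deneckere and R. P. McAfee, "Damaged goods," *Journal of Economics & Management Strategy*, 1996.

[14] B. Jing, "Network externalities and market segmentation in a monopoly," *Economics Letters*, 2007.

[15] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[16] M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour, "Reducing mechanism design to algorithm design via machine learning," *Journal of Computer and System Sciences*, 2008.

[17] P. Dhangwatnotai, T. Roughgarden and Q. Yan, "Revenue maximization with a single sample," *Games and Economic Behavior*, 2015.
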